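# Exponential Limits of Span Generalization in In-Context Learning: A Hermite Polynomial Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon et al. proved that linear attention pre-trained on a union of $K$ subspaces of linear functions generalizes in context to their span, with a prompt length linear in $K$. Their experiments suggest that this principle extends to Hermite polynomials. This paper shows that the extension has an exponential cost, and determines the exponent. With noisy labels, the first $K$ Hermite polynomials can be learned in distribution from polynomially many examples. For their span, the optimal prompt length over all learners is $e^{(\tau_0+o(1))K}$, where $e^{\tau_0}\approx2.08$ and $\tau_0$ solves an explicit equation. We compute the exact limiting risk below this threshold. For a single linear attention layer the threshold is $3^{K+o(K)}$, even with arbitrary token embeddings and any number of heads. Two layers do exponentially better, and $L$ layers come within $O(1/L)$ of the optimal exponent.

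## 1 Introduction

A pre-trained transformer can solve a new task from the examples in its prompt, an ability known as in-context learning (ICL). Regression over a function class [GTLV22] is a standard model for this ability, and a central question is when it survives an out-of-distribution (OOD) shift in the task.

Kwon, Xu, Yaras, Balzano and Qu [KXY+25] give a geometric answer. They train one linear attention layer on task vectors from a union of $K$ orthogonal subspaces and prove that it generalizes to their span. For one-dimensional subspaces and fixed noise, their Theorem 2 gives excess risk $\delta$ with $O(K/\delta)$ examples. They then train GPT-2 on three cosines, or on three Hermite polynomials, observe the same behavior, and conclude that the theory extends to nonlinear function classes. In their follow-up [KXY+26], this extension is also empirical.

In this work, we let the number of basis functions in these two experiments grow and determine how much of the guarantee survives. Our contributions are as follows:

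- **An Exponential Gap Between the Union and Its Span.** The $O(K/\delta)$ guarantee holds for cosines. For Hermite polynomials, about $K^{3/2}\log K$ examples suffice for the training tasks. Yet with $e^{o(K)}$ examples, no learner asymptotically beats the zero predictor on a random task in the span.
- **The Exact Threshold and Learning Curve.** Span generalization becomes possible at about $2.08^K$ examples. Below this point, we give the optimal average risk as an elliptic integral.
- **The Cost of a Single Layer.** One linear attention layer has threshold $9^K$ with Hermite features and $3^K$ with the best embedding. Two layers need at most $2.86^K$ examples, and deeper models approach the optimal base.

Thus, lying in the span of the training tasks does not by itself make a task learnable from short prompts, even when the training tasks are orthonormal.

## 2 Problem Setup

In this section, we recall the ICL setup, describe the motivating example, and define the models and task distributions.

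### 2.1 Preliminaries

**Notation.** Vectors and matrices are bold. The norm $\|\cdot\|$ is the Euclidean norm, the operator norm, or the $L^2$ norm under the input distribution. Constants $c,C>0$ do not depend on $K$ or $n$ and may change between lines. Logarithms are natural, and $K\ge2$.

**ICL Setup.** Let $\psi_1,\dots,\psi_K$ be orthonormal under the input distribution. Write $\boldsymbol\psi=(\psi_1,\dots,\psi_K)^\top$ and $f_{\mathbf w}=\mathbf w^\top\boldsymbol\psi$. A prompt consists of iid inputs $x_1,\dots,x_n,x_q$ and labels
$$y_i=f_{\mathbf w}(x_i)+\eta_i,\qquad \eta_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\quad i\in[n].$$
A predictor $g$ is any measurable function of the prompt. Training and test prompts have the same length.

### 2.2 Case Study: Do Cosines and Hermite Polynomials Behave Alike?

Up to normalization, the nonlinear examples of [KXY+25] are
$$\psi_k(x)=\sqrt2\cos(k\pi x),\quad x\sim\mathcal U([0,1]),\qquad\text{and}\qquad \psi_k(x)=\frac{\mathrm{He}_k(x)}{\sqrt{k!}},\quad x\sim\mathcal N(0,1).$$
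They behave alike at $K=3$. For large $K$, however, a random combination of Hermite polynomials has its $L^2$ mass spread over $|x|\le2\sqrt K$, whereas a prompt only reaches $|x|\approx\sqrt{2\log n}$. Covering the whole range would take about $e^{2K}$ examples. A learner can do better by extrapolating from the center, where the data are very precise. Our results quantify this gain. Except in Proposition 1, $\psi_k$ denotes the Hermite basis.

### 2.3 Linear Attention

An $L$-layer model has a feature map $\boldsymbol\phi:\mathbb R\to\mathbb R^p$ and matrices $\mathbf A_1,\dots,\mathbf A_L$. Starting from $y_i^{(0)}=y_i$ and $y_q^{(0)}=0$, it computes
$$y_i^{(\ell)}=y_i^{(\ell-1)}-\frac1n\sum_{j=1}^n\boldsymbol\phi(x_i)^\top\mathbf A_\ell\,\boldsymbol\phi(x_j)\,y_j^{(\ell-1)},\qquad i\in[n]\cup\{q\},$$
and outputs $-y_q^{(L)}$. Let $\mathcal G_L$ be this class, with $p$ and $\boldsymbol\phi$ unrestricted. Let $\mathcal G_\psi\subset\mathcal G_1$ be the subclass with $\boldsymbol\phi=\boldsymbol\psi$. It has the form of the optimal layer in [KXY+25], with $\boldsymbol\psi(x)$ as the input vector.

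For single-layer lower bounds we use the larger class of *additive* predictors,
$$g=\frac1n\sum_{i=1}^nF(x_q,x_i,y_i),\qquad F\text{ arbitrary}.$$
It contains every linear attention layer with a linear read-out, whatever its width, number of heads, and embedding of the pairs $(x,y)$.

### 2.4 ICL with a Union of Function Subspaces

For a unit vector $\boldsymbol\alpha$, draw $\mathbf w=\xi\boldsymbol\alpha$ with $\xi\sim\mathcal N(0,1)$, and define the excess risk
$$R(g,\boldsymbol\alpha)=\mathbb E\big(g-f_{\mathbf w}(x_q)\big)^2.$$
The test risk of [KXY+25] is $\sigma^2+R$. The zero predictor has $R=1$.

**Training Distribution.** Tasks come from the union of the $K$ coordinate lines, so the excess pre-training loss is $R_{\rm tr}(g)=\frac1K\sum_kR(g,\mathbf e_k)$.

**Testing Distribution.** Tasks come from any line in the span. Let $R_{\max}(g)$ be the supremum of $R(g,\boldsymbol\alpha)$ over the unit sphere, and let $R_{\rm avg}(g)$ be its uniform average. Theorem 2 of [KXY+25] bounds $R_{\max}$ for linear functions.

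## 3 Main Results

### 3.1 Short Prompts Suffice for Cosines and for the Training Tasks

**Proposition 1 (Test Risk for Cosines).** *For the cosine basis, the minimizer of $R_{\rm tr}$ over $\mathcal G_\psi$ satisfies $R_{\max}\le(4+3\sigma^2)K/n$.*

**Proposition 2 (Training Risk for Hermite Polynomials).** *There are absolute constants $c,C$ such that*
$$\inf_gR_{\rm tr}(g)\le \frac{C\sigma^2K^{3/2}\log K}{n}+CK^2e^{-cn/K}.$$

The proofs are in Appendices A.3 and A.4.

### 3.2 Transformers Cannot Generalize to the Hermite Span Without Exponentially Long Prompts

We now let $K\to\infty$ with
$$n=e^{(\tau+o(1))K},\qquad \sigma^2=e^{-(\nu+o(1))K},\tag{1}$$
for fixed $\tau,\nu\ge0$. Any fixed $\sigma>0$ corresponds to $\nu=0$. The function
$$\Phi(h)=\operatorname{arccosh}(2/h)-\sqrt{1-h^2/4}$$
decreases from $\infty$ to $0$ on $(0,2]$. Let $\tau_\nu$ be the unique solution of $\Phi(\tau)=\tau+\nu$. Then $0<\tau_\nu\le\tau_0=0.7321\ldots$.

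For $0<h<1$ and $0<t<\Phi(h)$, put $T=\sqrt{2h}$. Lemma 8 shows that there is a unique pair $b>a>T$ such that
$$a^2+b^2=4+T^2,\qquad \int_T^aD(u)\,du=t,\qquad\text{where } D(u)=\left|\frac{(u^2-a^2)(u^2-b^2)}{u^2-T^2}\right|^{1/2}.\tag{2}$$
Define
$$\rho(h,t)=\frac1\pi\int_a^bD(u)\,du\in(0,1),\qquad\text{and}\qquad\rho(0,\cdot)=1.$$

**Theorem 3 (Optimal Test Risk on the Hermite Span).** *Assume (1), and take infima over all predictors.*

1. *If $\tau<\tau_\nu$, then $\inf_gR_{\max}(g)\to1$ and $\inf_gR_{\rm avg}(g)\to\rho(\tau,\tau+\nu)>0$.*
2. *If $\tau>\tau_\nu$, then $\inf_gR_{\max}(g)\to0$.*

Part 1 applies to every architecture and every pre-training procedure. It gives an exponential barrier even when the noise is exponentially small. For example, with $n=K^2$ and fixed $\sigma>0$, the optimal training risk tends to $0$ while the optimal average test risk tends to $1$.

We give the intuition here and defer the proof to Appendix A.2. A prompt of length $e^{hK}$ sees the interval $|x|\le x_h:=\sqrt{2hK}$, so the relevant matrix is
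$$\mathbf G_h=\mathbb E\big[\boldsymbol\psi(x)\boldsymbol\psi(x)^\top1\{|x|\le x_h\}\big].$$
An eigendirection is learnable when its eigenvalue exceeds $\sigma^2/n$. We show that the smallest eigenvalue is about $e^{-\Phi(h)K}$, which gives the threshold. We also show that a fraction $\rho(h,t)$ of the eigenvalues lie below $e^{-tK}$, which gives the curve.

### 3.3 A Single Layer Needs Exponentially More Examples Than the Best Learner

**Theorem 4 (Test Risk of One Layer).** *Fix $\sigma\ge0$ and let $n=e^{(\tau+o(1))K}$.*

1. *If $\tau<\log3$, there is $c>0$ such that, for large $K$, every additive predictor has $R_{\rm avg}\ge c$.*
2. *The minimizer of $R_{\rm tr}$ over $\mathcal G_1$ has $R_{\max}\to0$ if $\tau>\log3$, and $\liminf R_{\max}\ge1$ if $\tau<\log3$.*
3. *Part 2 holds for $\mathcal G_\psi$ with $\log9$ in place of $\log3$.*

This theorem includes noiseless labels. One layer forms an average over the examples, and rare large labels dominate the variance of that average. The best embedding weights an example by $1/(\|\boldsymbol\psi(x)\|^2+K\sigma^2)$, which is about $e^{-x^2/2}$ on the relevant range. This effectively changes the input law to $\mathcal N(0,1/2)$. Transferring a degree-$K$ polynomial back to $\mathcal N(0,1)$ can increase its squared norm by a factor of about $3^K$. The proof is in Appendix A.3.

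### 3.4 Deeper Transformers Approach the Optimal Exponent

**Theorem 5 (Test Risk of $L$ Layers).** *Assume (1) and fix $L$. Suppose that some $h\in(0,1)$ satisfies*
$$\tau+\nu>\Phi(h)\qquad\text{and}\qquad L(\tau-h)>\Phi(h).$$
*If $g\in\mathcal G_L$ and $R_{\rm tr}(g)\le\inf_{\mathcal G_L}R_{\rm tr}+K^{-2}$, then $R_{\max}(g)\to0$.*

For fixed noise, the choice $h=\tau_0$ shows that any $\tau>(1+1/L)\tau_0$ suffices. For $L=2$, the choice $h=0.525$ has $\Phi(h)<1.049$, so $\tau=1.05$ suffices. Since $e^{1.05}<2.86$, trained two-layer models generalize at prompt lengths where every additive predictor fails. The proof is in Appendix A.2.

## 4 Conclusion and Related Work

We determined how far the span guarantee of [KXY+25] extends to its two nonlinear examples. The prompt length remains linear for cosines and becomes exponential for Hermite polynomials. The Hermite lower bounds are asymptotic and do not conflict with experiments at $K=3$. Theorem 3 needs some noise, since $K$ exact labels determine the task almost surely. We do not analyze training dynamics, and the exact exponent for each fixed $L\ge2$ remains open.

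**OOD Generalization of ICL.** The closest works are [KXY+25, KXY+26], whose guarantees concern linear tasks. Goddard et al. [GSNS25] study related task shifts empirically. Gatmiry et al. [GSR+24] prove depth lower bounds for ill-conditioned linear regression. Hsu et al. [HSLL26] give upper bounds for in-context polynomial regression. Our multi-layer construction uses the known implementation of preconditioned gradient descent by linear attention [vO+23, ACDS23].

**Polynomial Regression from Gaussian Samples.** Glasserman and Yu [GY04] showed that estimating Hermite coefficients by sample averages takes exponentially many samples. Part 3 of Theorem 4 rests on their fourth-moment mechanism and is included for comparison. Hampton and Doostan [HD15] give sufficient conditions for least squares, through a coherence bound of roughly $3.69^K$ that assumes polynomially many samples. The use of the Christoffel function to control Gram matrices and to weight samples appears in [CDL13, HD15, CM17]. These results concern particular estimators. To our knowledge, the threshold for all estimators, the learning curve, and the $3^K$ threshold are new.

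**Potential Theory and Random Matrices.** The maximum principle argument in Lemma 7 is a case of the weighted Bernstein–Walsh inequality [ST97]. The density in (2) was found by Marino, Majumdar, Schehr and Vivo [MMSV14], for Gaussian random matrices with an atypical number of eigenvalues in an interval. We verify its optimality below and connect it to the test risk.

## A Deferred Proofs

Appendix A.1 contains supporting results, and Appendices A.2–A.4 prove the main statements. The classical facts (F1)–(F5) are stated in Appendix A.5. We will use that every odd polynomial of degree at most $K$ lies in the span of $\psi_1,\dots,\psi_K$.

### A.1 Supporting Results

**Lemma 6 (Two Reductions).**

1. *If $g$ is linear in the labels and $R_{\rm tr}(g)<\infty$, then $R_{\max}(g)\le KR_{\rm tr}(g)$.*
2. *For uniform $\boldsymbol\alpha$, the vector $\xi\boldsymbol\alpha$ has the law of $\sqrt B\,\mathbf z$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ and $B\in(0,1]$ is independent of $\mathbf z$ with mean $1/K$.*

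*Proof.* In part 1, $R(g,\boldsymbol\alpha)=\boldsymbol\alpha^\top\mathbf Q\boldsymbol\alpha$ for some $\mathbf Q\succeq0$, where the noise contributes a multiple of the identity. Now use $\|\mathbf Q\|\le\operatorname{Tr}\mathbf Q$.

In part 2, let $B$ be the squared first coordinate of an independent uniform unit vector. Both vectors are rotation invariant, and $\sqrt B\|\mathbf z\|$ has the law of $|z_1|$. ∎

**Lemma 7 (Smallest Eigenvalue).** *Fix $h\in(0,1)$. Then $\lambda_{\min}(\mathbf G_h)=e^{-(\Phi(h)+o(1))K}$, and*
$$\boldsymbol\psi(x)^\top\mathbf G_h^{-1}\boldsymbol\psi(x)\le CK^2e^{hK}\qquad\text{for }|x|\le x_h.$$

*Proof.* Put $m=hK/4$, and write $x=x_h(z+z^{-1})/2$ with $z=e^{s+i\theta}$ and $s\ge0$. Then
$$\operatorname{Re}(x^2/4)=m+m\cosh2s\cos2\theta.$$
The function $\varphi(s)=2s-\frac h2\sinh2s$ has maximum $\Phi(h)$ on $[0,\infty)$, attained at the point $s_0$ with $\cosh2s_0=2/h$.

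**Lower bound.** Let $p$ have degree at most $K$, and set $M=\max_{[-x_h,x_h]}|p(x)|e^{-x^2/4}$. The function $z^{-K}p(x)\exp(-m-mz^{-2})$ is analytic on $|z|\ge1$, including at infinity. Its modulus on the unit circle is at most $M$. The maximum principle gives
$$|p(x)e^{-x^2/4}|\le M\exp(Ks-m\sinh2s\cos2\theta).\tag{3}$$
Integrating along the real line,
$$\|p\|^2\le 2x_hM^2\Big(1+\int_0^\infty e^{K\varphi(s)}\sinh s\,ds\Big)\le C\sqrt K\,M^2e^{\Phi(h)K}.$$

On the ellipse $s\le1/K$, the right side of (3) is at most $CM$. This ellipse contains the disc of radius $x_h/(2K^2)$ about each point of $[-x_h,x_h]$. By Cauchy's estimate, $pe^{-x^2/4}$ has derivative at most $CK^2M/x_h$ on that interval. Its modulus is therefore at least $M/2$ on a subinterval of length $cx_h/K^2$, and
$$\mathbb E[p^21\{|x|\le x_h\}]\ge cM^2/K^2.$$
This proves the lower bound on $\lambda_{\min}$. Since $p(x)^2\le M^2e^{hK}$ on the interval, it also proves the second claim.

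**Upper bound.** Let $N\in\{K-1,K\}$ be odd, and define
$$p(x)=\sum_{j=0}^N\frac{m^j}{j!}\cdot\frac{z^{N-2j}+z^{2j-N}}2.$$
Each fraction in $z$ is a Chebyshev polynomial in $x/x_h$ of odd degree at most $N$, so $p$ lies in the span. Since $5m\le K\log4$,
$$\sum_{j>N}\frac{m^j}{j!}\le4^{-K}e^{4m}\le e^{-m}.$$
For $x=x_h\cos\theta$, it follows that $|p(x)|\le e^{m\cos2\theta}+e^{-m}$. Hence $|p(x)|e^{-x^2/4}\le2e^{-m}$ on $[-x_h,x_h]$.

For $x=x_h\cosh s$ and large $K$,
$$p(x)\ge\tfrac12e^{Ns}\big(e^{me^{-2s}}-e^{-m}\big),\qquad\text{so}\qquad p(x)e^{-x^2/4}\ge\tfrac14e^{-m}e^{Ns-m\sinh2s}.$$
Integrating over $s\in[s_0,s_0+1/K]$ gives $\|p\|^2\ge e^{-2m}e^{(\Phi(h)-o(1))K}$. The Rayleigh quotient of $p$ completes the proof. ∎

**Lemma 8 (Distribution of Small Eigenvalues).** *For $0<h<1$ and $0<t<\Phi(h)$, system (2) has a unique solution, $\rho$ is continuous, and*
$$\frac1K\operatorname{Tr}(\mathbf I+e^{tK}\mathbf G_h)^{-1}\to\rho(h,t).$$
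*Moreover, $\rho(h,t)\to1$ when $h\to0$ with $t$ bounded.*

*Proof.* **Solving (2).** Let $a$ increase from $T$ to $\sqrt{2+h}$, with $b^2=4+T^2-a^2$. Then $a^2b^2$ increases, and so does $D(u)$ for $T<u<a$. Hence $\int_T^aD$ increases continuously and strictly from $0$. Substituting $u=T\cosh s$, its final value is
$$\int_0^{s_0}(2-h\cosh2s)\,ds=\Phi(h).$$
This proves existence, uniqueness and continuity.

**A variational problem.** Let $E=[-b,-a]\cup[-T,T]\cup[a,b]$, and define
$$\mathcal C(\zeta)=\frac12\left(\zeta-\sqrt{\frac{(\zeta^2-a^2)(\zeta^2-b^2)}{\zeta^2-T^2}}\right).$$
The square root is taken analytic off $E$ and asymptotic to $\zeta$. Its boundary value from above is $iD$ on $E$, $-D$ on $(T,a)$, and $D$ on $(b,\infty)$. By (2), $\mathcal C(\zeta)\sim1/\zeta$. Cauchy's formula then gives $\mathcal C(\zeta)=\int(\zeta-u)^{-1}d\mu(u)$, where $d\mu=\frac1{2\pi}D1_E\,du$ is a probability measure. In particular,
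$$1-\rho=\mu([-T,T])\le ab/2.$$
If $h\to0$ with $t$ bounded, then $a\to0$, since otherwise $\int_T^aD$ diverges logarithmically along a subsequence. This proves the last claim.

The function $W(u)=u^2/2-2\int\log|u-v|\,d\mu(v)$ is even and continuous. Away from the endpoints of $E$, its derivative is $u-2\operatorname{Re}\mathcal C(u+i0)$. This equals $0$ on $E$, $-D$ on $(T,a)$, and $D$ on $(b,\infty)$. By (2),
$$W-t1_{[-T,T]}\ge W(a)\quad\text{on }\mathbb R,\qquad\text{with equality on }E.$$
This is the first-order optimality condition for the convex functional $I_V$ in (F5), with $V=V_{T,t}:=u^2/2-t1_{[-T,T]}$. Thus $\mu$ is a minimizer.

Call the minimum $\mathcal E(T,t)$. It is continuous, because the density of $\mu$ has bounded support and varies continuously in $L^{3/2}$. As an infimum of affine functions of $t$, it is concave in $t$, with the continuous supergradient $-\mu([-T,T])$. Therefore $\partial_t\mathcal E=\rho-1$.

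**Passing to the trace.** Define $\mathbf G'$ like $\mathbf G_h$, but with $\psi_0,\dots,\psi_{K-1}$. The two matrices share a principal submatrix of size $K-1$. By interlacing, replacing $\mathbf G_h$ by $\mathbf G'$ changes the trace in the lemma by at most $2$. Andréief's identity and the substitution $x=\sqrt K u$ give
$$\det\big(\mathbf I+(e^{tK}-1)\mathbf G'\big)=Z_K(V_{T,t})\big/Z_K(u^2/2),$$
with $Z_K$ as in (F5).

For $T_-<T<T_+$, choose continuous potentials $V^\pm$ with
$$V_{T_+,t}\le V^+\le V_{T,t}\le V^-\le V_{T_-,t}.$$
Applying (F5) to $V^\pm$ and letting $T_\pm\to T$ gives $K^{-2}\log Z_K(V_{T,t})\to-\mathcal E(T,t)$. Since $0\preceq\mathbf G'\preceq\mathbf I$, replacing $e^{tK}-1$ by $e^{tK}$ changes the determinant by a factor of at most $2^K$. Hence
$$K^{-2}\log\det(\mathbf I+e^{tK}\mathbf G')\to\text{const}-\mathcal E(T,t).$$
The left side is convex in $t$ and the limit is differentiable, so the derivatives converge. They are $1-\frac1K\operatorname{Tr}(\mathbf I+e^{tK}\mathbf G')^{-1}$ and $1-\rho$, respectively. ∎

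**Lemma 9 (Concentration).** *Let $n=e^{(\tau+o(1))K}$ and $0<h<\min(\tau,1)$. Define*
$$\mathbf v(x)=\mathbf G_h^{-1/2}\boldsymbol\psi(x)1\{|x|\le x_h\},\qquad\mathbf S=\frac1n\sum_i\mathbf v(x_i)\mathbf v(x_i)^\top.$$
*For each fixed integer $L\ge1$, $\mathbb E\|\mathbf S-\mathbf I\|^{2L}\le e^{-(L(\tau-h)-o(1))K}$.*

*Proof.* We have $\mathbb E\mathbf v\mathbf v^\top=\mathbf I$, and Lemma 7 gives $\|\mathbf v\|^2\le\Lambda:=CK^2e^{hK}$. Each entry of $\mathbf S-\mathbf I$ is thus an average of iid centered variables with variance at most $\Lambda$ and magnitude at most $2\Lambda$. Once $n\ge\Lambda$, Rosenthal's inequality bounds its $2L$-th moment by $C_L(\Lambda/n)^L$. The operator norm is at most $K$ times the largest absolute entry. ∎

### A.2 Proofs of Theorems 3 and 5

**Proof of Theorem 5.** In every layer, use the attention score $\boldsymbol\psi(x_i)^\top\mathbf G_h^{-1/2}\mathbf v(x_j)$, which is realized by $\boldsymbol\phi=(\boldsymbol\psi,\mathbf v)$. By induction, $y_i^{(\ell)}=y_i^{(0)}-f_{\mathbf w_\ell}(x_i)$, where $\mathbf w_0=\mathbf 0$ and the errors $\mathbf d_\ell=\mathbf G_h^{1/2}(\mathbf w_\ell-\mathbf w)$ satisfy
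$$\mathbf d_\ell=(\mathbf I-\mathbf S)\mathbf d_{\ell-1}+\frac1n\sum_j\mathbf v(x_j)\eta_j.$$
Here $\|\mathbf d_0\|\le\|\mathbf w\|$. Given the inputs, the noise term has covariance $\sigma^2\mathbf S/n$. Unrolling the recursion and applying Lemma 9 gives
$$\mathbb E\|\mathbf d_L\|^2\le e^{-(L(\tau-h)-o(1))K}+C_L\sigma^2K/n.$$
The risk is at most $\mathbb E\|\mathbf d_L\|^2/\lambda_{\min}(\mathbf G_h)$. By Lemma 7 and the two assumptions, $\inf_{\mathcal G_L}R_{\rm tr}\le e^{-cK}$ for large $K$. Every $g\in\mathcal G_L$ is linear in the labels, so Lemma 6 gives $R_{\max}(g)\le Ke^{-cK}+1/K$ for the models in the statement. ∎

**Proof of Theorem 3.** Part 2 follows from Theorem 5 with $h=\tau_\nu$ and $L$ large. For part 1, let $\widehat{\mathbf G}=\sum_i\boldsymbol\psi(x_i)\boldsymbol\psi(x_i)^\top$.

**Lower bounds.** Choose $h\in(\tau,1)$ and $t$ with $\tau+\nu<t<\Phi(h)$. The event $\mathcal A=\{\max_{i\le n}|x_i|\le x_h\}$ has probability at least $1-2ne^{-hK}\to1$. For large $K$,
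$$\mathbb E[\widehat{\mathbf G}\mid\mathcal A]\preceq2n\mathbf G_h\preceq\sigma^2e^{tK}\mathbf G_h.$$

Let $\boldsymbol\alpha$ be a bottom eigenvector of $\mathbf G_h$. The posterior variance of $\xi$ is $(1+\boldsymbol\alpha^\top\widehat{\mathbf G}\boldsymbol\alpha/\sigma^2)^{-1}$. By Jensen's inequality and Lemma 7, every predictor satisfies
$$R(g,\boldsymbol\alpha)\ge\frac{\mathbb P(\mathcal A)}{1+e^{tK}\lambda_{\min}(\mathbf G_h)}\to1.$$

For the average risk, reveal the variable $B$ of Lemma 6 to the predictor. The posterior covariance of $\mathbf w$ is then
$$B(\mathbf I+B\widehat{\mathbf G}/\sigma^2)^{-1}\succeq B(\mathbf I+\widehat{\mathbf G}/\sigma^2)^{-1}.$$
The trace of the inverse is convex, so Lemma 8 gives
$$R_{\rm avg}(g)\ge\frac{\mathbb P(\mathcal A)}K\operatorname{Tr}(\mathbf I+e^{tK}\mathbf G_h)^{-1}\to\rho(h,t).$$
Now let $h\downarrow\tau$ and $t\downarrow\tau+\nu$.

**Upper bounds.** The zero predictor settles the claim for $R_{\max}$, and the claim for $R_{\rm avg}$ when $\tau=0$. For $\tau>0$, use the ridge estimate $(\widehat{\mathbf G}+K\sigma^2\mathbf I)^{-1}\sum_i\boldsymbol\psi(x_i)y_i$. Its risk depends on the task law only through $\mathbb E\mathbf w\mathbf w^\top=\mathbf I/K$. It therefore equals the Bayes risk for the prior $\mathcal N(\mathbf 0,\mathbf I/K)$:
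$$R_{\rm avg}=\frac1K\mathbb E\operatorname{Tr}\big(\mathbf I+\widehat{\mathbf G}/(K\sigma^2)\big)^{-1}.$$
Take $0<h<\tau$ and $0<t<\tau+\nu$. By Lemma 9, $\widehat{\mathbf G}\succeq n\mathbf G_h/2$ with probability tending to one. Hence $\limsup R_{\rm avg}\le\rho(h,t)$. Let $h\uparrow\tau$ and $t\uparrow\tau+\nu$. ∎

### A.3 Proofs for a Single Layer

For $\lambda\ge0$, define
$$\omega_\lambda=\|\boldsymbol\psi(x)\|^2+\lambda,\qquad\mathbf J_\lambda=\mathbb E[\boldsymbol\psi\boldsymbol\psi^\top/\omega_\lambda],\qquad\mathbf N_\lambda=(\mathbf I-\mathbf J_\lambda)\big(\mathbf I+(n-1)\mathbf J_\lambda\big)^{-1}.$$
Since $0\preceq\mathbf J_\lambda\preceq\mathbf J_0\preceq\mathbf I$, the ordered eigenvalues of $\mathbf N_\lambda$ dominate those of $\mathbf N_0$.

**Lemma 10 (Optimal Attention Weights).** *Suppose $\mathbb E\mathbf w\mathbf w^\top=\beta\mathbf I$, and put $\lambda=\sigma^2/\beta$.*

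1. *Among predictors $\frac1n\sum_i\kappa(x_q,x_i)y_i$, the minimum risk is $\beta\operatorname{Tr}\mathbf N_\lambda$. The minimizer is almost surely unique and lies in $\mathcal G_1$. Its mean given $\mathbf w$ and $x_q$ is $\boldsymbol\psi(x_q)^\top(\mathbf I-\mathbf N_\lambda)\mathbf w$.*
2. *Over $\mathcal G_\psi$, the minimizer is $\mathbf A=n((n-1)\mathbf I+\mathbf H)^{-1}$, where $\mathbf H=\mathbb E[\omega_\lambda\boldsymbol\psi\boldsymbol\psi^\top]\succeq\mathbf I$. Its risk is $\beta\operatorname{Tr}(\mathbf I-\mathbf A)$.*

*Proof.* Any component of $\kappa(\cdot,x)$ orthogonal to the span only adds risk. So take $\kappa(x_q,x)=\boldsymbol\psi(x_q)^\top\mathbf k(x)$. With $\mathbf M=\mathbb E[\mathbf k\boldsymbol\psi^\top]$, the risk divided by $\beta$ is
$$K-2\operatorname{Tr}\mathbf M+\frac{n-1}n\|\mathbf M\|_F^2+\frac1n\mathbb E\big[\omega_\lambda\|\mathbf k(x)\|^2\big].$$
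This is strictly convex in $\mathbf k$, and its stationarity equation is $\omega_\lambda\mathbf k=(n\mathbf I-(n-1)\mathbf M)\boldsymbol\psi$. The solution is
$$\mathbf k=n\big(\mathbf I+(n-1)\mathbf J_\lambda\big)^{-1}\boldsymbol\psi/\omega_\lambda,\qquad\mathbf M=\mathbf I-\mathbf N_\lambda,$$
and the minimum is $K-\operatorname{Tr}\mathbf M$.

For part 2, substitute $\mathbf k=\mathbf A\boldsymbol\psi$ and minimize over $\mathbf A$. Finally, $\boldsymbol\alpha^\top\mathbf H\boldsymbol\alpha\ge\mathbb Ef_{\boldsymbol\alpha}^4\ge1$ for unit $\boldsymbol\alpha$. ∎

**Lemma 11 (Spectrum of $\mathbf J$).** *For fixed $\sigma$, $\lambda_{\min}(\mathbf J_{K\sigma^2})\ge cK^{-2}3^{-K}$. For each $t\in(0,\log3)$, there is $c_t>0$ such that, for large $K$, at least $c_tK$ eigenvalues of $\mathbf J_0$ are at most $e^{-tK}$.*

*Proof.* The polynomials $\tilde\psi_k(x)=\psi_k(\sqrt2x)$ are orthonormal under $\mathcal N(0,1/2)$. For $p=\sum_{k=0}^Kd_k\tilde\psi_k$, Cauchy–Schwarz and (F4) give
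$$\|p\|^2\le(K+1)3^K\sum_kd_k^2=\sqrt2(K+1)3^K\,\mathbb E[p^2e^{-x^2/2}].$$
By (F1), $\omega_{K\sigma^2}\le K(1+\sigma^2)e^{x^2/2}$. This proves the first claim.

**A pointwise bound.** Let $u_K=\psi_Ke^{-x^2/4}$ and $Q=K+\frac12-\frac{x^2}4$. On $[0,\frac32\sqrt K]$, the even function $u_K^2+u_K'^2/Q$ has derivative $-Q'u_K'^2/Q^2\ge0$. By (F1), it is at least $1/(K+1)$ at zero. Since $(K+x^2/4)/Q\le25/7$, it is also at most $5(\psi_{K-1}^2+\psi_K^2)e^{-x^2/2}$. Therefore
$$\omega_0(x)\ge\frac{e^{x^2/2}}{10K}\qquad\text{for }|x|\le\tfrac32\sqrt K.\tag{4}$$

**A subspace of hard tasks.** Choose $t'\in(t,\log3)$ and a small $\varepsilon\in(0,1/2)$. Let $N$ be the largest odd integer at most $(1-\varepsilon)K$. The rate in (F3) equals $\log3$ when $e^{2s}=3$. Thus, for large $K$,
$$\tilde\psi_N(x)^2e^{-x^2/2}\ge e^{t'N}$$
on an interval $\mathcal I$ whose length and endpoints are of order $\sqrt K$, with constants independent of $\varepsilon$.

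Let $q$ be an even polynomial of degree at most $\varepsilon K$, normalized so that the uniform average of $q^2$ on $\mathcal I$ is one. Expand $q$ in the Legendre basis of $\mathcal I$, and use the bound $|P_j(u)|\le\max(1,2|u|)^j$. This gives $q(x)^2\le K^2C^{\varepsilon K}$ on $|x|\le\frac32\sqrt K$, with $C$ independent of $\varepsilon$.

The polynomial $p=\tilde\psi_Nq$ is odd, has degree at most $K$, and satisfies $\|p\|^2\ge e^{t'N}$. Use (4) on $|x|\le\frac32\sqrt K$, and $p(x)^2\le\|p\|^2\omega_0(x)$ elsewhere. Then
$$\frac{\mathbb E[p^2/\omega_0]}{\|p\|^2}\le10K^3C^{\varepsilon K}e^{-t'N}+2e^{-9K/8}.$$
Since $9/8>\log3$, this is at most $e^{-tK}$ for small $\varepsilon$ and large $K$. The polynomials $\tilde\psi_Nq$, without the normalization, form a space of dimension at least $\varepsilon K/2$. The Courant–Fischer theorem completes the proof. ∎

**Proof of Theorem 4.** For part 1, we may assume $R_{\rm avg}(g)<\infty$. The summands of $g$ are iid given $\mathbf w$ and $x_q$, so each is square integrable.

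Condition on all inputs and on the variable $B$ of Lemma 6. The coordinates of $\mathbf w$ and the noises span a Gaussian space $\mathcal H$, which contains the target and every $y_i$. For $Y\in\mathcal H$, the conditional mean $\mathbb E[Y\mid y_i]$ is a multiple of $y_i$. Hence the orthogonal projection of $F(x_q,x_i,y_i)$ onto $\mathcal H$ has the form $\kappa_B(x_q,x_i)y_i$. Projecting cannot increase the risk, so Lemma 10 gives
$$R_{\rm avg}(g)\ge\mathbb E\big[B\operatorname{Tr}\mathbf N_{\sigma^2/B}\big]\ge\frac1K\operatorname{Tr}\mathbf N_0.$$
By Lemma 11 with $t\in(\tau,\log3)$, at least $c_tK$ eigenvalues of $\mathbf N_0$ are $1-o(1)$. This proves part 1.

For part 2, apply Lemma 10 with $\beta=1/K$. The squared bias and Lemma 6 give
$$\|\mathbf N_{K\sigma^2}\|^2\le R_{\max}\le\operatorname{Tr}\mathbf N_{K\sigma^2}\le\frac K{n\lambda_{\min}(\mathbf J_{K\sigma^2})}.$$
Both conclusions follow from Lemma 11.

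For part 3, the same argument gives $\|\mathbf I-\mathbf A\|^2\le R_{\max}\le K\|\mathbf I-\mathbf A\|$, where
$$\|\mathbf I-\mathbf A\|=\frac{\|\mathbf H\|-1}{n-1+\|\mathbf H\|}.$$
By (F4), $\mathbb E\psi_K^4\le\|\mathbf H\|\le\operatorname{Tr}\mathbf H\le K^2(9^K+\sigma^2)$, so $\|\mathbf H\|=9^{K+o(K)}$. ∎

**Proof of Proposition 1.** Part 2 of Lemma 10 uses only orthonormality. For cosines, $\|\boldsymbol\psi(x)\|^2\le2K$, so $\mathbf I\preceq\mathbf H\preceq(2+\sigma^2)K\mathbf I$ and $0\preceq\mathbf A\preceq\mathbf I$. In every direction $\boldsymbol\alpha$, the squared bias is at most $\|\mathbf I-\mathbf A\|\le(2+\sigma^2)K/n$. The variance is at most $2K(1+\sigma^2)/n$. ∎

### A.4 Proof of Proposition 2

Write $\|f\|_\circ^2=\mathbb E[f^21\{|x|\le1\}]$, $u_k=\psi_ke^{-x^2/4}$, and $\chi=(1-x^2)^2$. By (F1) and (F2), on $[-1,1]$,
$$|u_k|\le Ck^{-1/4},\qquad|u_k'|\le Ck^{1/4},\qquad\int_{-1}^1\chi u_k^2\ge ck^{-1/2}.$$

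**Separating two training lines.** Let $j\ne k$ and $e=u_k-\lambda u_j$ for any real $\lambda$. Then
$$e''+\big(j+\tfrac12-\tfrac{x^2}4\big)e=(j-k)u_k.$$
Multiply by $\chi u_k$ and integrate by parts twice:
$$(j-k)\int_{-1}^1\chi u_k^2=\int_{-1}^1e\,\big(\chi''u_k+2\chi'u_k'+(j-k)\chi u_k\big).$$
Cauchy–Schwarz gives $\int_{-1}^1e^2\ge ck^{-3/2}$. The same holds with $j$ and $k$ exchanged. Hence every $f\in\operatorname{span}(\psi_j,\psi_k)$ satisfies
$$\|f\|^2\le CK^{3/2}\|f\|_\circ^2,\qquad\sup_{[-1,1]}f^2\le CK\|f\|_\circ^2.\tag{5}$$

**The predictor.** Let $\|f\|_n^2=\frac1n\sum_if(x_i)^21\{|x_i|\le1\}$. For each pair $j\ne k$, apply Bernstein's inequality to the empirical Gram matrix of a $\|\cdot\|_\circ$-orthonormal basis. Its summands have magnitude and variance $O(K)$ by (5). So, with probability at least $1-CK^2e^{-cn/K}$, we have $\|f\|_n^2\ge\frac12\|f\|_\circ^2$ on all these two-dimensional spaces.

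This event depends only on the inputs. If it fails, predict zero. Otherwise, let $\hat f$ be the least-squares fit over the union of the $K$ training lines, using the examples with $|x_i|\le1$. Comparing its residual with that of the true task $f$ gives
$$\|\hat f-f\|_n^2\le\frac4n\max_{j\le K}\|\mathbf P_j\boldsymbol\eta\|^2,$$
where the $\mathbf P_j$ are orthogonal projections of rank at most two, independent of the noise. The maximum has expectation at most $C\sigma^2\log K$. The first inequality in (5) completes the proof. ∎

### A.5 Auxiliary Results

We use the following classical facts. As above, $u_k=\psi_ke^{-x^2/4}$ and $\tilde\psi_k(x)=\psi_k(\sqrt2x)$.

**(F1)** [Sze75, §5.5; Ind61] We have $|u_k|\le1$ on $\mathbb R$, and
$$u_k''+\big(k+\tfrac12-\tfrac{x^2}4\big)u_k=0,\qquad u_k'=\sqrt k\,u_{k-1}-\tfrac x2u_k,\qquad u_{2j}(0)^2=4^{-j}\binom{2j}j\ge\frac1{2j+1}.$$

**(F2)** [Sze75, §8.22] Uniformly on $[-1,1]$,
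$$u_k(x)=\Big(\frac2{\pi k}\Big)^{1/4}\Big[\cos\Big(\sqrt{k+\tfrac12}\,x-\frac{k\pi}2\Big)+O(k^{-1/2})\Big].$$

**(F3)** [Sze75, Theorem 8.22.9] For $x=\sqrt{2N+1}\cosh s$, uniformly for $s$ in compact subsets of $(0,\infty)$,
$$\tilde\psi_N(x)^2e^{-x^2/2}=\exp\big(N(2s-\sinh2s+\cosh^2s)+O(\log N)\big).$$

**(F4)** The dilation and product formulas for Hermite polynomials give
$$\|\tilde\psi_k\|^2=\sum_j\binom k{2j}\binom{2j}j2^{k-4j},\qquad\mathbb E\psi_k^4=\sum_j\binom kj^2\binom{2j}j.$$
Since $4^j/(2j+1)\le\binom{2j}j\le4^j$, the first sum is at most $3^k$, and the second lies between $9^k/((k+1)(2k+1))$ and $9^k$.

**(F5)** [AGZ10, §2.6.1] For a potential $V$ and a probability measure $\mu$ on $\mathbb R$, set
$$Z_K(V)=\int_{\mathbb R^K}\prod_{i<j}(s_i-s_j)^2\,e^{-K\sum_iV(s_i)}\,d\mathbf s,\qquad I_V(\mu)=\int V\,d\mu-\iint\log|u-v|\,d\mu(u)\,d\mu(v).$$
Suppose $V(u)-u^2/2$ is bounded and measurable. Then $I_V$ is convex. If $V$ is also continuous, then $K^{-2}\log Z_K(V)\to-\inf_\mu I_V(\mu)$.
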